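# SECOND-ORDER EPI-DERIVATIVES AND PROTO-DERIVATIVES WITHOUT PROX-REGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poliquin and Rockafellar proved that a prox-regular function on $\mathbb R^n$ is twice epi-differentiable exactly when a localization of its subgradient mapping is proto-differentiable. We extend this equivalence to every locally l.s.c. function on $\mathbb R^n$, at every proximal subgradient, by forming the proto-derivative from subgradients with bounded proximal parameters. For prox-regular functions this is the ordinary proto-derivative; in general, the ordinary one makes both implications false. A third equivalent condition is that the graph of the corresponding outer derivative has $(n+1)$-dimensional Hausdorff measure zero. Strict twice epi-differentiability at a proximal subgradient is characterized by the same condition on the ordinary paratingent cone of a localized subgradient graph. The threshold $n+1$ is sharp in both results.

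**Keywords.** Second-order epi-derivatives, proto-derivatives, proximal subgradients, prox-regularity, Moreau envelopes, Hausdorff measure.

*2020 Mathematics Subject Classification.* Primary 49J52, 49J53; Secondary 28A78.

## 1. Introduction

Second derivatives of a nonsmooth function $f:\mathbb R^n\to\overline{\mathbb R}$ can be built either from its values or from its subgradients. Throughout, $f$ is finite and *locally l.s.c.* at $\bar x$, meaning that its epigraph is closed relative to a neighborhood of $(\bar x,f(\bar x))$. We write $\partial_pf$ and $\partial f$ for the proximal and limiting subdifferentials, and fix $\bar v\in\partial f(\bar x)$.

The first construction uses the quotients
$$f_t(\xi)=\big[f(\bar x+t\xi)-f(\bar x)-t\langle\bar v,\xi\rangle\big]/t^2 \tag{1.1}$$
and their lower and upper epi-limits
$$g(\xi)=\sup_{\delta>0}\liminf_{t\searrow0}\inf_{|\xi'-\xi|<\delta}f_t(\xi'),\qquad g^+(\xi)=\sup_{\delta>0}\limsup_{t\searrow0}\inf_{|\xi'-\xi|<\delta}f_t(\xi').$$
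One calls $f$ *twice epi-differentiable* if $g=g^+$ and this function is proper; then $f''_{\bar x,\bar v}=2g$. This requires $\bar v\in\partial_pf(\bar x)$, since otherwise $g=-\infty$ at some unit vector. Here and below, the words "at $\bar x$ for $\bar v$" are understood.

The second construction uses the *$f$-attentive localizations* $T=T_\varepsilon$ of $\partial f$, given by
$$\operatorname{gph}T_\varepsilon=\{(x,v)\in\operatorname{gph}\partial f:\ |x-\bar x|<\varepsilon,\ |f(x)-f(\bar x)|<\varepsilon,\ |v-\bar v|<\varepsilon\}.$$
For $G\subset\mathbb R^{2n}$, let $K^-(G)$ and $K^+(G)$ be the inner and outer limits of $[G-(\bar x,\bar v)]/t$ as $t\searrow0$. The mapping $T$ is *proto-differentiable* if these cones agree for $G=\operatorname{gph}T$. Their common value is the graph of $T'_{\bar x,\bar v}$.

Both notions have *strict* versions, in which the base point moves. For $f$, the quotients (1.1) based at $(x,v)\in\operatorname{gph}\partial f$ must epi-converge to a proper function as $t\searrow0$ and $(x,f(x),v)\to(\bar x,f(\bar x),\bar v)$. For $T$, the sets $[\operatorname{gph}T-(x,v)]/t$ must converge as $t\searrow0$ and $(x,v)\to(\bar x,\bar v)$ in $\operatorname{gph}T$. The outer limit of these sets is the *paratingent cone* $K^*(\operatorname{gph}T)$.

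The function $f$ is *prox-regular* with constants $\varepsilon$ and $r$ if
$$f(x')\ge f(x)+\langle v,x'-x\rangle-\frac r2|x'-x|^2 \tag{1.2}$$
for all $(x,v)\in\operatorname{gph}T_\varepsilon$ and $|x'-\bar x|<\varepsilon$. Under this hypothesis, Poliquin and Rockafellar [10, Thm. 6.1] proved that $f$ is twice epi-differentiable if and only if $T=T_\varepsilon$ is proto-differentiable, that the same holds for the strict versions, and that in either case
$$T'_{\bar x,\bar v}=\partial\big[\tfrac12f''_{\bar x,\bar v}\big]. \tag{1.3}$$

Their theorem followed results for convex, convexly composite and primal-lower-nice functions [12], [9], [6]. It is still the means by which proto-derivatives are obtained from epi-derivatives, as in [8]. Work on the strict version for subgradient mappings, from [11] to Gfrerer [4], also assumes prox-regularity. The closest result we know outside this class consists of the sum rules of Chieu, Trang and Tuan [2, Thm. 3.1], which permit adding a function that is twice differentiable at $\bar x$ in the extended sense.

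Our purpose is to remove the hypothesis. For this we keep track of the constant $r$ in (1.2).

**Definition 1.1.** For $r>0$, let $G_r$ be the set of pairs $(x,v)$ with $f(x)$ finite such that (1.2) holds whenever $|x'-x|\le1/r$. The *inner* and *outer proximal derivatives* of $\partial f$ are the mappings $D^-$ and $D^+$ with
$$\operatorname{gph}D^\pm=\bigcup_{r>0}K^\pm(G_r).$$
We call $\partial f$ *proximally proto-differentiable* if $D^-=D^+$.

The sets $G_r$ increase with $r$ and have union $\operatorname{gph}\partial_pf$. They are local versions of the level proximal subdifferentials of Rockafellar [13]; see also [16].

Section 2 shows that Definition 1.1 gives the ordinary notion when $f$ is prox-regular. It also shows that, with the ordinary notion, both implications of the theorem can fail for functions whose gradients are Hölder continuous of every order less than 1.

The main result is Theorem 3.4. Call a subset of $\mathbb R^{2n}$ *thin* if its Hausdorff measure $\mathcal H^{n+1}$ is zero. Assuming only that $\bar v\in\partial_pf(\bar x)$, we prove
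$$f\text{ is twice epi-differentiable}\iff D^-=D^+\iff\operatorname{gph}D^+\text{ is thin},$$
and that $D^\pm=\partial_p[\frac12f''_{\bar x,\bar v}]$ in that case. The result holds separately over each open set of directions. The proof in [10] reduces to Attouch's theorem for convex functions [1], whose analogue fails in our setting (Example 2.5). We use instead the fact that all the $f_t$ are rescalings of one function.

Section 4 returns to ordinary derivatives. At a proximal subgradient, thinness of $K^+(\operatorname{gph}T)$ implies twice epi-differentiability. We also give conditions weaker than prox-regularity that yield (1.3). Section 5 proves that $f$ is strictly twice epi-differentiable if and only if $\bar v$ is proximal and $K^*(\operatorname{gph}T_\varepsilon)$ is thin for some $\varepsilon$. There prox-regularity is a conclusion, after which the strict part of [10, Thm. 6.1] can be applied.

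## 2. Examples Inside and Outside of Prox-Regularity

We first compare Definition 1.1 with the ordinary notion.

**Proposition 2.1.** *For all $r$ and $\varepsilon$, the pairs of $G_r$ sufficiently near $(\bar x,\bar v)$ belong to $\operatorname{gph}T_\varepsilon$. Hence*
$$\operatorname{gph}D^\pm\subset K^\pm(\operatorname{gph}T_\varepsilon). \tag{2.1}$$
*Equality holds if $f$ is prox-regular with constants $\varepsilon$ and $r$.*

**Proof.** Let $(x,v)\to(\bar x,\bar v)$ in $G_r$. Taking $x'=\bar x$ in (1.2) gives $\limsup f(x)\le f(\bar x)$, so $f(x)\to f(\bar x)$ by lower semicontinuity. This proves the first assertion. Under prox-regularity, each $(x,v)\in\operatorname{gph}T_\varepsilon$ with $|x-\bar x|<\varepsilon/2$ lies in $G_{r'}$ for $r'=\max\{r,2/\varepsilon\}$, which gives the reverse inclusions. $\square$

The next two examples share a construction. Let $a$ be smooth on $[1,\infty)$, with $|a|\le1$ and $a'(\ell)=O(\ell)$. Near $0\in\mathbb R^n$ put $f(x)=\varphi(x_1)$, where
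$$\varphi(0)=0,\qquad \varphi'(s)=s\,a(\ell),\qquad \ell=\log(1/|s|).$$
Then
$$\varphi(s)/s^2=\int_0^\infty e^{-2\tau}a(\ell+\tau)\,d\tau. \tag{2.2}$$
In particular, $\bar v=0$ is a proximal subgradient at $\bar x=0$. Since $\varphi''(s)=O(\ell)$, the gradient of $f$ is Hölder continuous of every order less than 1. The $f_t$ are equi-Lipschitz on bounded sets, so for them epi-convergence and pointwise convergence coincide. Finally,
$$K^+(\operatorname{gph}T)\subset Z:=\{(\xi,\eta):\ |\eta_1|\le|\xi_1|,\ \eta_2=\dots=\eta_n=0\}.$$

**Example 2.2.** *For $a(\ell)=\sin\ell^2+\frac12\sin\ell\,\cos^2\ell^2$, the mapping $T$ is proto-differentiable, but $f$ is not twice epi-differentiable.*

**Detail.** When $|b|\le\frac12$, the function $u+b(1-u^2)$ increases from $-1$ to $1$ on $[-1,1]$. Thus $|a|\le1$, and $a=\pm1$ wherever $\sin\ell^2=\pm1$. The spacing of these points tends to zero. Given $\xi_1\ne0$ and $\sigma\in[-1,1]$, we can therefore find $s_t\to\xi_1$ with $\varphi'(ts_t)/t=\sigma s_t$. It follows that $K^-(\operatorname{gph}T)=Z$.

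On the other hand, $a(\ell)=\frac14\sin\ell+\sin\ell^2+\frac14\sin\ell\cos2\ell^2$. Integration by parts shows that the last two terms contribute $O(1/\ell)$ to (2.2). Hence
$$\varphi(s)/s^2=(2\sin\ell+\cos\ell)/20+O(1/\ell),$$
which has no limit. $\square$

**Example 2.3.** *For $a(\ell)=\sin\ell\,\sin\ell^2$, the function $f$ is twice epi-differentiable, but $T$ is not proto-differentiable.*

**Detail.** Integration by parts in (2.2) gives $\varphi(s)=o(s^2)$, so $g=g^+=0$. Let $e$ be the first coordinate vector. Since $\limsup_{\ell\to\infty}a(\ell)=1$, we have $(e,e)\in K^+(\operatorname{gph}T)$. But for $t=\exp(-k\pi)$ we have $|\varphi'(ts)/t|\le|s|\,\big|\sin\log|s|\big|$, and this bound vanishes as $s\to1$. Thus $(e,e)\notin K^-(\operatorname{gph}T)$. $\square$

In Example 2.2, the sets $\operatorname{gph}D^+$, $K^+(\operatorname{gph}T)$ and $K^*(\operatorname{gph}T)$ all lie in a subspace of dimension $n+1$. Consequently, in Theorems 3.4, 4.1 and 5.1 below, thinness cannot be weakened even to locally finite $\mathcal H^{n+1}$ measure.

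**Example 2.4.** *Strict proto-differentiability at a proximal subgradient does not imply prox-regularity. Neither does thinness of the paratingent cone when the subgradient is not proximal.*

**Detail.** Take $n=1$ and $\bar x=\bar v=0$. For the first claim, use the Takagi function $f(x)=\sum_{k\ge0}2^{-k}\operatorname{dist}(2^kx,\mathbb Z)$; compare [5]. At a dyadic point $x=j2^{-m}$, each term with $k\ge m$ and $2^k|h|\le\frac12$ increases by $|h|$ when $x$ moves to $x+h$. Later terms do not decrease, and the first $m$ terms are 1-Lipschitz. Hence $[f(x+h)-f(x)]/|h|\to\infty$, so $\partial_pf(x)=\mathbb R$. By continuity, $\operatorname{gph}\partial f=\mathbb R^2$. Thus $T$ is strictly proto-differentiable, whereas $T+rI$ is never monotone, as (1.2) would require.

For the second claim, take $f(x)=-|x|^{3/2}$, for which $K^*(\operatorname{gph}T)=\{0\}\times\mathbb R$. $\square$

**Example 2.5.** *For general sequences of l.s.c. functions, convergence of proximal subdifferentials in the manner of Definition 1.1 does not imply epi-convergence, even if the functions agree near a common minimizer.*

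**Detail.** Let $\varphi_c$ equal $0$ on $(-\infty,1]$ and $c>0$ on $(1,\infty)$. The mapping $\partial_p\varphi_c$ does not depend on $c$. For the sequence alternating between $\varphi_1$ and $\varphi_2$, the unions over $r$ of the inner and of the outer limits of the sets $G_r$ both equal the graph of this mapping. The sequence does not epi-converge. $\square$

## 3. Characterizations of Twice Epi-Differentiability

When $\bar v\in\partial_pf(\bar x)$, we may assume in proofs that
$$\bar x=\bar v=0,\qquad f\text{ is l.s.c. on }\mathbb R^n,\qquad f(0)=0,\qquad f(x)\ge|x|^2\text{ for all }x. \tag{3.1}$$
To arrange this, first pass to
$$h(x)=f(\bar x+x)-f(\bar x)-\langle\bar v,x\rangle+\frac\rho2|x|^2,$$
with $\rho$ so large that $h(x)\ge|x|^2$ near $0$. This adds $\frac\rho2|\cdot|^2$ to all difference quotients. Subgradient graphs are translated and then sheared by $(x,v)\mapsto(x,v+\rho x)$, and the levels $r$ change by at most $\rho$.

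Next, for small $\delta>0$, reset $h$ to $\infty$ wherever $|x|>\delta$ or $h(x)>\delta$. The result is l.s.c. and has the same epigraph near $(0,0)$. This does not affect epi-limits of the quotients, sufficiently small localizations, or prox-regularity. Nor does it affect $G_r$ near $(0,0)$ when $r>2/\delta$: for such pairs the right side of (1.2) is below $\delta$, and $\min\{h,\delta\}$ is unchanged on the $\delta$-ball.

We shall often use the scaled form of (1.2). Under (3.1), if $t(\xi,\eta)\in G_r$, then
$$f_t(\xi')\ge f_t(\xi)+\langle\eta,\xi'-\xi\rangle-\frac r2|\xi'-\xi|^2\quad\text{when }|\xi'-\xi|\le\frac1{rt}. \tag{3.2}$$
Taking $\xi'=0$ shows that $f_t(\xi)$ stays bounded when $t\searrow0$ and such pairs $(\xi,\eta)$ stay bounded.

The inner derivative can be computed in every direction.

**Theorem 3.1.** *Let $\bar v\in\partial_pf(\bar x)$. For every $\xi\in\mathbb R^n$,*
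$$D^-(\xi)=\begin{cases}\partial_pg(\xi)&\text{if }g(\xi)=g^+(\xi),\\ \emptyset&\text{otherwise.}\end{cases}$$
*Moreover, $g(\xi)=\frac12\langle\eta,\xi\rangle$ for every $\eta\in D^-(\xi)$.*

**Proof.** Assume (3.1), and let $\eta\in D^-(\xi)$. For some $r$ there are $(\xi_t,\eta_t)\to(\xi,\eta)$ with $t(\xi_t,\eta_t)\in G_r$ for all small $t$. The numbers $c_t=f_t(\xi_t)$ are bounded. Denote their lower and upper limits by $c^-$ and $c^+$.

Fix $\theta\in(0,1)$ and put $d_t=\xi_t-\theta\xi_{\theta t}$, so that $d_t\to(1-\theta)\xi$. Apply (1.2) in both directions between $t\xi_t$ and $\theta t\xi_{\theta t}$, and divide by $t^2$. This gives
$$\theta\langle\eta_{\theta t},d_t\rangle-\frac r2|d_t|^2\le c_t-\theta^2c_{\theta t}\le\langle\eta_t,d_t\rangle+\frac r2|d_t|^2.$$
Since $c_{\theta t}$ has the same lower and upper limits as $c_t$,
$$\begin{aligned}(1-\theta^2)c^+&\le(1-\theta)\langle\eta,\xi\rangle+\frac r2(1-\theta)^2|\xi|^2,\\ (1-\theta^2)c^-&\ge\theta(1-\theta)\langle\eta,\xi\rangle-\frac r2(1-\theta)^2|\xi|^2.\end{aligned}$$
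Dividing by $1-\theta$ and letting $\theta\nearrow1$, we obtain $c_t\to c:=\frac12\langle\eta,\xi\rangle$. Hence $g^+(\xi)\le c$, while (3.2) yields
$$g(\xi')\ge c+\langle\eta,\xi'-\xi\rangle-\frac r2|\xi'-\xi|^2\quad\text{for all }\xi'.$$
Therefore $g(\xi)=g^+(\xi)=c$ and $\eta\in\partial_pg(\xi)$.

The converse uses the standard approximation of subgradients of an epi-limit by minimization; compare [15, Ch. 8]. Suppose $g(\xi)=g^+(\xi)$ and $\eta\in\partial_pg(\xi)$. Put
$$q(\xi')=-\langle\eta,\xi'-\xi\rangle+\frac r2|\xi'-\xi|^2.$$
Since $g\ge0$, we can take $r$ so large that $\xi$ is the only global minimizer of $g+q$. Let $\xi_t$ minimize the proper, coercive, l.s.c. function $f_t+q$. Then
$$\limsup_{t\searrow0}\,(f_t+q)(\xi_t)\le g^+(\xi)=g(\xi).$$
Thus $\xi_t$ stays bounded, and each cluster point minimizes $g+q$. It follows that $\xi_t\to\xi$. With $\eta_t=\eta-r(\xi_t-\xi)$, the minimality of $\xi_t$ gives $t(\xi_t,\eta_t)\in G_r$. Since $\eta_t\to\eta$, we have $\eta\in D^-(\xi)$. $\square$

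To treat the outer derivative we need two lemmas. The first is a familiar consequence of Minty's parameterization [7].

**Lemma 3.2.** *The graph of the proximal subdifferential of any function on $\mathbb R^n$ is a countable union of Lipschitz images of subsets of $\mathbb R^n$. In particular, it is thin.*

**Proof.** Form the sets $G_r$ for this function, with $r$ an integer. Divide each into countably many pieces on which $x$ ranges over a set of diameter at most $1/r$. On one piece, adding two instances of (1.2) gives $\langle v_1-v_0,x_1-x_0\rangle\ge-r|x_1-x_0|^2$. For $z_i=v_i+(r+1)x_i$ this implies $|x_1-x_0|\le|z_1-z_0|$. So $(x,v)$ is a Lipschitz function of $z$ on that piece. $\square$

The second lemma converts oscillation of the quotients into points of $\operatorname{gph}D^+$. Under (3.1), the Moreau envelope
$$e_\lambda(y)=\min_x\Big\{f(x)+\frac1{2\lambda}|x-y|^2\Big\}$$
is finite and continuous for every $\lambda>0$, and the minimum is attained [15, Thm. 1.25]. Write
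$$E_t(w)=\frac{e_\lambda(tw)}{t^2}=\min_\xi\Big\{f_t(\xi)+\frac1{2\lambda}|\xi-w|^2\Big\}.$$

**Lemma 3.3.** *Assume (3.1), let $\lambda>0$, and suppose that*
$$\liminf_{t\searrow0}E_t(w)<s<\limsup_{t\searrow0}E_t(w).$$
*Then there exists $(\xi,\eta)\in K^+(G_{1/\lambda})$ with*
$$\xi+\lambda\eta=w,\qquad\langle\eta,w\rangle=2s,\qquad|\xi-w|^2\le2\lambda s. \tag{3.3}$$

**Proof.** The continuous function $\psi(t)=e_\lambda(tw)-st^2$ takes both signs for arbitrarily small $t>0$. We can therefore choose compact intervals in $(0,\infty)$, tending to $0$, such that $\psi$ is positive at their endpoints and negative somewhere inside. Minimizing over them produces local minimizers $t_k\to0$ with $\psi(t_k)<0$.

Let $x_k$ attain the minimum defining $e_\lambda(t_kw)$, and put $v_k=(t_kw-x_k)/\lambda$. Expanding the square shows that $(x_k,v_k)\in G_{1/\lambda}$. The smooth function
$$t\mapsto f(x_k)+\frac1{2\lambda}|tw-x_k|^2-st^2$$
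majorizes $\psi$ and agrees with it at $t_k$. It thus has a local minimum at $t_k$, and differentiation gives $\langle v_k,w\rangle=2st_k$.

Since $f\ge0$ and $\psi(t_k)<0$, we also have $|x_k-t_kw|^2<2\lambda st_k^2$. Hence the pairs $(x_k,v_k)/t_k$ satisfy (3.3). They are bounded, and any cluster point has the required properties. $\square$

**Theorem 3.4.** *Let $\bar v\in\partial_pf(\bar x)$, and let $O\subset\mathbb R^n$ be open. The following are equivalent.*

(a) *$g=g^+$ on $O$.*

(b) *$D^-=D^+$ on $O$.*

(c) *$D^+=\partial_pg$ on $O$.*

(d) *The set $\operatorname{gph}D^+\cap(O\times\mathbb R^n)$ is thin.*

*In particular, twice epi-differentiability of $f$, proximal proto-differentiability of $\partial f$, and thinness of $\operatorname{gph}D^+$ are equivalent. When they hold,*
$$D^-=D^+=\partial_p\big[\tfrac12f''_{\bar x,\bar v}\big].$$

**Proof.** Assume (3.1).

(a) $\Rightarrow$ (b), (c). Theorem 3.1 gives $\partial_pg=D^-\subset D^+$ on $O$. Let $\xi\in O$ and $\eta\in D^+(\xi)$. Choose $r$, $t_k\searrow0$ and $(\xi_k,\eta_k)\to(\xi,\eta)$ with $t_k(\xi_k,\eta_k)\in G_r$. Then
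$$0\le g(\xi)\le\liminf_k f_{t_k}(\xi_k)<\infty.$$
For any $\xi'\in O$, (a) provides $\xi'_k\to\xi'$ with $f_{t_k}(\xi_k')\to g(\xi')$. Passing to the limit in (3.2), we get
$$g(\xi')\ge g(\xi)+\langle\eta,\xi'-\xi\rangle-\frac r2|\xi'-\xi|^2.$$
Since $O$ is open, $\eta\in\partial_pg(\xi)$.

(b) or (c) $\Rightarrow$ (d). In either case the set in (d) lies in $\operatorname{gph}\partial_pg$; for (b) this follows from Theorem 3.1. Lemma 3.2 applies.

(d) $\Rightarrow$ (a). Suppose that $g(\xi_0)<\alpha<\beta<g^+(\xi_0)$ for some $\xi_0\in O$ and real $\alpha,\beta$. Choose $\delta>0$ such that the open ball $B(\xi_0,\delta)$ lies in $O$ and
$$\limsup_{t\searrow0}\ \inf_{B(\xi_0,\delta)}f_t>\beta.$$
Next choose $\lambda>0$ with $\delta^2/(8\lambda)>\beta$, and then $\gamma\in(0,\delta/2)$ with $g(\xi_0)+\gamma^2/(2\lambda)<\alpha$.

Let $w\in B(\xi_0,\gamma)$. By the definition of $g$,
$$\liminf_{t\searrow0}E_t(w)\le g(\xi_0)+\frac{|w-\xi_0|^2}{2\lambda}<\alpha.$$
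Points outside $B(\xi_0,\delta)$ are at distance at least $\delta/2$ from $w$, and $f_t\ge0$. Hence
$$E_t(w)\ge\min\Big\{\inf_{B(\xi_0,\delta)}f_t,\ \frac{\delta^2}{8\lambda}\Big\},$$
so $\limsup_{t\searrow0}E_t(w)>\beta$.

For each $s\in(\alpha,\beta)$, Lemma 3.3 now supplies $(\xi,\eta)\in\operatorname{gph}D^+$ satisfying (3.3). We have $|\xi-w|^2\le2\lambda\beta<\delta^2/4$, so $\xi\in O$. The polynomial mapping
$$(\xi,\eta)\mapsto\big(\xi+\lambda\eta,\ \tfrac12\langle\eta,\xi+\lambda\eta\rangle\big)\in\mathbb R^{n+1}$$
therefore takes the set in (d) onto a set containing $B(\xi_0,\gamma)\times(\alpha,\beta)$. Locally Lipschitz mappings preserve $\mathcal H^{n+1}$-null sets, so (d) fails.

For the last assertion take $O=\mathbb R^n$, noting that $g$ is proper because $g\ge0$ and $g(0)=0$. $\square$

**Remark 3.5.** If $f$ is prox-regular with constants $\varepsilon$ and $r$, Proposition 2.1 identifies $\operatorname{gph}D^\pm$ with the closed cones $K^\pm(\operatorname{gph}T_\varepsilon)$. Condition (c) on $\mathbb R^n$ then forces $\partial_pg=\partial g$. Thus Theorem 3.4 contains [10, Thm. 6.1(a)], including formula (1.3).

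**Corollary 3.6.** *Let $\bar v\in\partial_pf(\bar x)$. The Hausdorff dimension of $\operatorname{gph}D^+$ is at most $n$ if $f$ is twice epi-differentiable, and at least $n+1$ otherwise.*

**Proof.** Combine Theorem 3.4 with Lemma 3.2. $\square$

## 4. Consequences for Ordinary Proto-Derivatives

In this section $T=T_\varepsilon$ for an arbitrary fixed $\varepsilon>0$.

**Theorem 4.1.** *If $\bar v\in\partial_pf(\bar x)$ and the tangent cone $K^+(\operatorname{gph}T)$ is thin, then $f$ is twice epi-differentiable. Whenever $f$ is twice epi-differentiable,*
$$\operatorname{gph}\partial g\subset K^-(\operatorname{gph}T).$$

**Proof.** The first claim follows from (2.1) and Theorem 3.4. For the second, the same results give $\operatorname{gph}\partial_pg\subset K^-(\operatorname{gph}T)$, and the set on the right is closed. $\square$

By [10, Thm. 4.7], the localized subgradient graph of a prox-regular function is an $n$-dimensional Lipschitz manifold around $(\bar x,\bar v)$. Much of the second-order theory follows from this geometry alone.

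**Theorem 4.2.** *Let $\bar v\in\partial_pf(\bar x)$, and suppose that a neighborhood of $(\bar x,\bar v)$ in $\operatorname{gph}T$ is a bi-Lipschitz image of an open subset of $\mathbb R^n$.*

(a) *If $T$ is proto-differentiable, then $f$ is twice epi-differentiable.*

(b) *Suppose $f$ is twice epi-differentiable. Then $T$ is proto-differentiable with (1.3) holding if and only if $\operatorname{gph}\partial g$ is closed in $\mathbb R^{2n}$ and is a topological $n$-manifold without boundary. This is so, for instance, when $g$ is $\mathcal C^1$ or $g+\frac r2|\cdot|^2$ is convex for some $r$.*

**Proof.** Let $\Psi$ be a bi-Lipschitz parameterization of $\operatorname{gph}T-(\bar x,\bar v)$ near the origin, with $\Psi(0)=0$. By the Arzelà–Ascoli theorem, every sequence $t_k\searrow0$ has a subsequence along which $\Psi(t_k\,\cdot)/t_k$ converges locally uniformly to a bi-Lipschitz mapping $\Psi_0:\mathbb R^n\to\mathbb R^{2n}$. Bounded sequences in the rescaled graphs have bounded parameters, by the lower Lipschitz bound. Along the subsequence, therefore,
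$$[\operatorname{gph}T-(\bar x,\bar v)]/t_k\to M:=\Psi_0(\mathbb R^n).$$
Each such $M$ is closed, thin and homeomorphic to $\mathbb R^n$.

If $T$ is proto-differentiable, the graph of its derivative equals $M$. This gives (a), by Theorem 4.1, and the necessity in (b).

For sufficiency, Theorem 4.1 shows that the nonempty closed set $\operatorname{gph}\partial g$ lies in every $M$. It is open in $M$ by invariance of domain, so it equals $M$ by connectedness. Hence the rescaled graphs converge to $\operatorname{gph}\partial g$. In the last assertion, the $\mathcal C^1$ case is immediate and the other follows from Minty's parameterization. $\square$

The ordinary equivalence also survives in full if (1.2) is allowed an error of higher order.

**Proposition 4.3.** *Suppose that, for some $r>0$,*
$$f(x')\ge f(x)+\langle v,x'-x\rangle-\frac r2|x'-x|^2-o\big(|x-\bar x|^2+|v-\bar v|^2+|x'-\bar x|^2\big) \tag{4.1}$$
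*as $x'\to\bar x$ and $(x,v)\to(\bar x,\bar v)$ in $\operatorname{gph}T$. Then $f$ is twice epi-differentiable if and only if $T$ is proto-differentiable, and in that case (1.3) holds.*

**Proof.** Taking $(x,v)=(\bar x,\bar v)$ shows that $\bar v$ is proximal. Taking $x'=\bar x$ shows that $f(x)\to f(\bar x)$ as $(x,v)\to(\bar x,\bar v)$ in $\operatorname{gph}T$. Shrinking $\varepsilon$ therefore does not change this graph near $(\bar x,\bar v)$, and we may assume (3.1).

Let $t_k\searrow0$ and $(\xi_k,\eta_k)\to(\xi,\eta)$ with $t_k(\xi_k,\eta_k)\in\operatorname{gph}T$. By (4.1) with $x'=0$, the values $f_{t_k}(\xi_k)$ are bounded. Let $p_k$ minimize
$$F_k(p)=f_{t_k}(p)-\langle\eta_k,p-\xi_k\rangle+\frac{r+1}2|p-\xi_k|^2.$$
The $p_k$ are bounded, since $f\ge0$ and $F_k(p_k)\le f_{t_k}(\xi_k)$. Hence (4.1) gives
$$f_{t_k}(\xi_k)\ge F_k(p_k)\ge f_{t_k}(\xi_k)+\tfrac12|p_k-\xi_k|^2-o(1).$$
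Thus the pairs $\big(p_k,\eta_k-(r+1)(p_k-\xi_k)\big)$ converge to $(\xi,\eta)$. By minimality they lie in $G_{r+1}/t_k$. Both inclusions in (2.1) are therefore equalities, and we conclude as in Remark 3.5. $\square$

## 5. Strict Second-Order Theory

For the strict property, ordinary derivatives give a complete answer. We use the following consequence of Eilenberg's inequality [3, 2.10.25]. If $\pi$ is a Lipschitz mapping from a Euclidean space into $\mathbb R^m$, then
$$\mathcal H^{k+m}(S)=0\implies\mathcal H^k\big(S\cap\pi^{-1}(y)\big)=0\ \text{ for almost every }y. \tag{5.1}$$

**Theorem 5.1.** *Let $f$ be finite and locally l.s.c. at $\bar x$, and let $\bar v\in\partial f(\bar x)$. The following are equivalent.*

(a) *The function $f$ is strictly twice epi-differentiable.*

(b) *One has $\bar v\in\partial_pf(\bar x)$, and some $T_\varepsilon$ is strictly proto-differentiable with a derivative whose graph is an $n$-dimensional subspace.*

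(c) *One has $\bar v\in\partial_pf(\bar x)$, and $K^*(\operatorname{gph}T_\varepsilon)$ is thin for some $\varepsilon>0$.*

*These conditions imply that $f$ is prox-regular and that (1.3) holds for all sufficiently small $\varepsilon$.*

**Proof.** (a) $\Rightarrow$ (b). We first check prox-regularity; this observation is closely related to Rockafellar's derivative tests [14]. If it fails, there are $(x_k,v_k)\in\operatorname{gph}T_{1/k}$ and $x_k'\to\bar x$ violating (1.2) with $r=k$. Put $t_k=|x_k'-x_k|$. The quotient (1.1) based at $(x_k,v_k)$ is below $-k/2$ at the unit vector $(x_k'-x_k)/t_k$. The epi-limit is then $-\infty$ at a cluster point of these vectors, contrary to (a).

By [10, Thm. 6.1(b)], $T_\varepsilon$ is now strictly proto-differentiable for small $\varepsilon$, and (1.3) holds. The graph of a strict proto-derivative is a subspace [4, (2.4)]. Its dimension is $n$, by [10, Thm. 4.7] and the description of $M$ in the proof of Theorem 4.2.

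(b) $\Rightarrow$ (c). The subspace in (b) is the paratingent cone.

(c) $\Rightarrow$ (a). Condition (c) passes to smaller localizations, so we may assume (3.1). Write $T=T_\varepsilon$ and $K=K^*(\operatorname{gph}T)$.

*Claim 1. There is a positive definite symmetric matrix $A$ such that no nonzero $(\xi,\eta)\in K$ satisfies $\eta+A\xi=0$.*

Let $\Sigma=\{(\xi,\eta)\in K:|\xi|=1\}$. Since $K$ is a cone, (5.1) with $\pi(\xi,\eta)=|\xi|$ gives $\mathcal H^n(\Sigma)=0$. Put $N=n(n+1)/2$. Covering $\Sigma$ by small balls, and bounded parts of $\mathbb R^{N-n}$ by cubes of matching sizes, we obtain
$$\mathcal H^N(\Sigma\times\mathbb R^{N-n})=0.$$

Suppose $\xi_i\ne0$. The equation $A\xi=-\eta$ determines the $i$th row and column of a symmetric matrix $A$ as smooth functions of $(\xi,\eta)$ and the other $N-n$ independent entries. Indeed, its $j$th component gives $A_{ji}$ for $j\ne i$, and its $i$th component then gives $A_{ii}$.

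The matrices solving this equation for some $(\xi,\eta)\in\Sigma$ are thus covered by $n$ locally Lipschitz images of $\mathcal H^N$-null sets. They form a null set in the $N$-dimensional space of symmetric matrices. Any positive definite $A$ outside this set proves the claim.

*Claim 2. The function $f$ is prox-regular.*

The mapping $(x,v)\mapsto v+Ax$ is injective on $W\cap\operatorname{gph}T$ for some neighborhood $W$ of $(0,0)$. Otherwise, normalized differences of pairs with equal images would accumulate at a unit vector of $K$ excluded by Claim 1.

We now adapt the minimization argument of [10, Thm. 3.2]. Let $(x_0,v_0)\in\operatorname{gph}T$, put $z=v_0+Ax_0$, and let $x_1$ minimize
$$f(x)+\tfrac12\langle Ax,x\rangle-\langle z,x\rangle.$$
Comparison with $x=0$ gives $|x_1|^2\le f(x_1)\le|z||x_1|$. Hence $|x_1|\le|z|$ and $f(x_1)\le|z|^2$. Also $v_1:=z-Ax_1\in\partial_pf(x_1)$.

If $(x_0,v_0)$ is close enough to $(0,0)$, both pairs lie in $W\cap\operatorname{gph}T$ and have image $z$. Thus $x_1=x_0$, and minimality reads
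$$f(x)\ge f(x_0)+\langle v_0,x-x_0\rangle-\tfrac12\langle A(x-x_0),x-x_0\rangle\quad\text{for all }x.$$
This proves the claim. We decrease $\varepsilon$ so that $f$ is prox-regular with constants $\varepsilon$ and $r$.

*Claim 3. The mapping $T$ is strictly proto-differentiable.*

Fix a small $\lambda>0$. By [10, Thm. 4.4], the linear isomorphism $(x,v)\mapsto(x+\lambda v,x)$ carries $\operatorname{gph}T$, near the origin, onto the graph of the proximal mapping $P$, which is single-valued and Lipschitz continuous on a neighborhood of $0$. Hence $K^*(\operatorname{gph}P)$ is thin.

For $w\in\mathbb R^n$, let $\Pi(w)$ be the set of cluster points of
$$[P(y+tw)-P(y)]/t \tag{5.2}$$
as $y\to0$ and $t\searrow0$. For small $\delta$, this expression is bounded and continuous on the connected set $\{|y|<\delta,\ 0<t<\delta\}$. Thus $\Pi(w)$ is a decreasing intersection of nonempty compact connected sets, and is itself nonempty, compact and connected.

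Since $\{w\}\times\Pi(w)\subset K^*(\operatorname{gph}P)$, (5.1) gives $\mathcal H^1(\Pi(w))=0$ for almost every $w$. The $\mathcal H^1$ measure of a connected set is at least its diameter, so $\Pi(w)$ is a singleton for those $w$. The quotients (5.2) therefore converge for a dense set of $w$. Being equi-Lipschitz in $w$, they converge uniformly on bounded sets, and hence graphically. This is strict proto-differentiability of $P$, and the linear isomorphism transfers it to $T$.

Claims 2 and 3, together with [10, Thm. 6.1(b)], give (a). $\square$

Example 2.4 shows that the dimension requirement in (b) and the proximal subgradient requirement in (c) cannot be omitted.
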